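\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Gradient Scan Gibbs Sampler:\\ a counterexample, a correction and a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of F\'eron, Orieux and Giovannelli on the Gradient Scan Gibbs Sampler states that the sampler preserves its target and converges to it. No simpler proof of this theorem can be given, because it is false, already in dimension two. With no perturbation or with any Gaussian perturbation, the target is invariant only when the number of directions equals the dimension. We then change one step of the algorithm, keeping its directions, and give a short self-contained proof of invariance, irreducibility and convergence from every starting point. For the perturbation recommended by the authors, the corrected step is explicit, has no rejection and needs no extra matrix-vector product.
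\end{abstract}

\section{Introduction}

\subsection{Context and problem statement}

Many hierarchical Bayesian models lead to a distribution $p(x,\theta)$ under which $x\in\R^N$ is Gaussian given $\theta$. When $N$ is large, an exact draw of $x$ is expensive. The Gradient Scan Gibbs Sampler (GSGS) of F\'eron, Orieux and Giovannelli~\cite{FOG} updates $x$ along only $k$ conjugate directions. The first of them is the gradient of the potential at the current point plus a random perturbation $\eps$. The main theorem of~\cite{FOG}, its Proposition~2,\footnote{All references to~\cite{FOG} concern the arXiv version, where $k$ is written $N_D$.} makes three claims.
\begin{enumerate}[{C}-1]
\item The distribution $p(x,\theta)$ is invariant, with or without perturbation.
\item If the density of $\eps$ is supported on $\R^N$, the chain is irreducible.
\item Under the same condition, its law converges to $p(x,\theta)$.
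\end{enumerate}
We read the support condition as positivity of the density. Claims C-1 and C-3 are false, so this paper does not reprove the theorem as stated. It refutes these two claims, proves C-2, and proves all three conclusions for a corrected sampler with a positive perturbation density.

\subsection{Existing approaches}

The GSGS builds on the conjugate direction samplers of Fox and Parker~\cite{Fox,PF}. Two kinds of moves along random directions are known to preserve a target.
\begin{itemize}
\item If the direction is independent of the current point, one samples the target restricted to the chosen line. This is hit-and-run~\cite{BRS}.
\item If the direction depends on the current point, the restriction has to be weighted by the probability of choosing it. Andersen and Diaconis~\cite{AD} present this principle in general, and the Jacobian factor of adaptive direction sampling~\cite{RG} is an instance of it. Fass \textit{et al.}~\cite{Fass} show the bias caused by omitting the weight in molecular simulation, and remove it with an auxiliary variable.
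\end{itemize}
The GSGS is of the second kind but omits the weight. The proof in~\cite{FOG} is modelled on the random scan arguments of~\cite{LC}. Theorem~2.1 of~\cite{LC} was itself refuted in~\cite{LRR}, by an adaptive example of a different nature. We know of no earlier refutation of C-1 or C-3. A valid sampler based on truncated conjugate gradients is RJ-PO~\cite{GMI}, which uses a Metropolis step.

\subsection{Contribution}

The results are the following.
\begin{itemize}
\item A second-moment bound contradicts C-1 and C-3 (Proposition~\ref{prop:counter}).
\item The failure occurs for every model and every $k<N$, as soon as $\eps$ has a moment of order $k$ (Proposition~\ref{prop:never}). The bias can be large (Proposition~\ref{prop:size}).
\item Restoring the weight gives a convergent sampler (Proposition~\ref{prop:main}). The proof has three short steps and invokes neither a result of~\cite{FOG} nor a Markov chain convergence theorem.
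\end{itemize}
The correction applies the known auxiliary variable principle~\cite{AD,Fass}; auxiliary variables built from a noisy gradient step appear in~\cite{TP}. The last step of the proof is a case of Doob's classical theorem (see~\cite{KS}). We prove it by a Doeblin-type estimate on bounded densities followed by approximation, a strategy also used by Forr\'e~\cite{Forre}.

\subsection{Outline}

Section~\ref{sec:gsgs} contains the counterexample and the correction. Section~\ref{sec:large} quantifies the bias in high dimension, and Section~\ref{sec:conclusion} concludes. The two longer proofs are in the appendix.

\section{Gradient Scan Gibbs Sampler}\label{sec:gsgs}

The target is $p(\dd x,\dd\theta)=p(x|\theta)\,\dd x\,\mu(\dd\theta)$, where $\mu$ is a probability on $\Theta$ and
\[
p(x|\theta)\propto e^{-J_\theta(x)},\qquad
J_\theta(x)=\tfrac12(x-m_\theta)\T Q_\theta(x-m_\theta),
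\]
with $Q_\theta$ symmetric positive definite. All functions are assumed measurable. By Bayes' formula, $p(\dd\theta|x)$ has a positive density with respect to $\mu$.\footnote{On the Lebesgue-null set where $\int p(x|\theta)\mu(\dd\theta)=\infty$, we put $p(\dd\theta|x)=\mu(\dd\theta)$.} We write $\lambda$ and $\Lambda$ for the smallest and largest eigenvalues of $Q_\theta$, and $\kappa=\Lambda/\lambda$.

\subsection{Preliminary results}

Algorithm~\ref{alg:gsgs} recalls the sampler. For now, Step~4 may follow any fixed rule, even one that is random or depends on $x$. If $g+\eps=0$, any $k$ non-zero conjugate directions may be used.

\begin{algorithm}[htb]
\caption{One iteration of the GSGS of~\cite{FOG}, from the point $x$.}\label{alg:gsgs}
\begin{algorithmic}[1]
\State Draw $\theta\sim p(\dd\theta|x)$.
\State Put $Q=Q_\theta$, $m=m_\theta$ and $g=\nabla J_\theta(x)=Q(x-m)$.
\State Draw $\eps$ from a law that may depend on $\theta$ but not on $x$.
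\State Complete $d_1=g+\eps$ into a matrix $D=[d_1,\dots,d_k]$ with $D\T QD=\mathrm{diag}(c_1,\dots,c_k)$, all $c_n>0$.
\State Draw independent coefficients $\alpha_n\sim\Nc(d_n\T g/c_n,\ 1/c_n)$, $n\le k$.
\State Return $(x',\theta)$, where $x'=x-D\alpha$.
\end{algorithmic}
\end{algorithm}

All our negative results come from one decomposition. Put
\[
z=Q^{1/2}(x-m),\qquad z'=Q^{1/2}(x'-m),\qquad w=Q^{1/2}\eps .
\]

\begin{lemma}\label{lem:step}
In Algorithm~\ref{alg:gsgs}, $\|z'\|^2=R^2+W$. Here $W\sim\chi^2_k$ is independent of $(x,\theta,\eps,D)$, and $R$ is a function of $(x,\theta,D)$ such that
\begin{equation}\label{eq:R}
0\le R\le\|z-b(Qz+w)\|\qquad\text{for all }b\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $u_n=Q^{1/2}d_n/\sqrt{c_n}$ are orthonormal. Let $P$ be the orthogonal projector onto their span. Step~5 reads $\sqrt{c_n}\,\alpha_n=u_n\T z-\xi_n$, with fresh independent $\xi_n\sim\Nc(0,1)$. Hence
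\begin{equation}\label{eq:proj}
z'=(I-P)z+\sum_{n\le k}\xi_nu_n .
\end{equation}
Take $W=\sum\xi_n^2$ and $R=\|(I-P)z\|$. Then $R$ is the distance from $z$ to a subspace that contains $Q^{1/2}(g+\eps)=Qz+w$.
\end{proof}

\subsection{The GSGS does not preserve its target}

\begin{prop}\label{prop:counter}
Let $m_\theta=0$ and $Q_\theta=I$ for all $\theta$. Let $k<N$ and $\eps\sim\Nc(0,\sigma^2I)$, with $0\le\sigma^2<1-k/N$. For every initial law and every $t\ge1$, Algorithm~\ref{alg:gsgs} gives
\[
\E\|x^{(t)}\|^2\le\sigma^2N+k<N=\E_p\|x\|^2 .
\]
Thus $p$ is not invariant, and the law of the chain does not converge to $p$, even weakly.
\end{prop}

\begin{proof}
Taking $b=1$ in~\eqref{eq:R} gives $R\le\|\eps\|$, whence the bound. It passes to weak limits because $\|x\|^2$ is continuous and non-negative.
\end{proof}

For example, take $N=2$ and $k=1$, so that Step~4 involves no choice. The target has second moment $2$. Without perturbation the chain has second moment $1$, which contradicts C-1. With $\sigma=1/2$ the perturbation has a positive density and the second moment is at most $3/2$, which contradicts C-1 and C-3.

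The error in~\cite[Appendix~A]{FOG} is in the step that integrates out the component of the old point along $D$. That integration holds $D$ fixed, although $D$ depends on the old point through $g$. The next result shows that the failure is not particular to the example.

\begin{prop}\label{prop:never}
Consider any model, and assume $\E(\|\eps\|^k\,|\,\theta)<\infty$ for $\mu$-almost every $\theta$. Then $p$ is invariant for Algorithm~\ref{alg:gsgs} if and only if $k=N$. If $k<N$, there is no initial law from which the chain converges to $p$ in total variation.
\end{prop}

\begin{proof}
See Appendix~\ref{app:never}.
\end{proof}

The assumption covers the three choices discussed in~\cite{FOG}: $\eps=0$, $\eps\sim\Nc(0,I)$ and $\eps\sim\Nc(0,Q_\theta)$.

\subsection{Corrected sampler}

The direction $d_1$ is a noisy observation of $x$, so a Gibbs update that uses it must condition on it. We work under two hypotheses.
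\begin{enumerate}[{H}-1]
\item The matrix built in Step~4 is a function $D(\theta,d_1)$ of $\theta$ and $d_1$.
\item Given $\theta$, the perturbation has a density $q_\theta$.
\end{enumerate}
H-1 is automatic for $k=1$. It also holds for the conjugate gradient construction, which orthogonalizes $d_1,Qd_1,Q^2d_1,\dots$ with respect to $Q$ (and continues with the canonical basis if these span too small a space).

The \emph{corrected sampler} is Algorithm~\ref{alg:gsgs} with Step~5 replaced by the following.\footnote{If the integral of~\eqref{eq:step} is $0$ or $\infty$, keep Step~5. This never happens when $q_\theta$ is positive and bounded.}
\begin{quote}
Step 5$'$. Draw $\alpha\in\R^k$ from the density proportional to
\begin{equation}\label{eq:step}
p(x-D\alpha\,|\,\theta)\;q_\theta(\eps+QD\alpha).
\end{equation}
\end{quote}
The original step uses the first factor alone. The second factor is the density with which the new point would have produced the same $d_1$.

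\begin{prop}\label{prop:main}
Assume H-1 and H-2, and let $1\le k\le N$.
\begin{enumerate}[(a)]
\item The distribution $p$ is invariant for the corrected sampler.
\item Suppose every $q_\theta$ is positive. For the original and the corrected sampler, from any starting point and for any $T\ge N$, the law of $(x^{(T)},\theta^{(T)})$ has the same null sets as $p$. In particular, both chains are $p$-irreducible and aperiodic.
\item Suppose every $q_\theta$ is positive. The corrected sampler converges to $p$ in total variation from every starting point.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (b) establishes C-2 under H-1. No continuity of $m_\theta$, $Q_\theta$, $q_\theta$ or $D$ is required, and no condition on the spectrum of $Q_\theta$.

\subsection{Choice of the perturbation}

Let $\eps\sim\Nc(0,\sigma^2Q)$ with $\sigma>0$. Up to an additive constant, the negative logarithm of~\eqref{eq:step} is
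\[
-\alpha\T D\T(g-\sigma^{-2}\eps)+\tfrac12(1+\sigma^{-2})\sum_{n\le k}c_n\alpha_n^2 .
\]
Step~5$'$ therefore draws independent coefficients
\begin{equation}\label{eq:gauss}
\alpha_n\sim\Nc\left(\frac{d_n\T(\sigma^2g-\eps)}{(1+\sigma^2)\,c_n},\ \frac{\sigma^2}{(1+\sigma^2)\,c_n}\right).
\end{equation}
The choice recommended in~\cite{FOG} is $\sigma=1$. In that case the whole correction is to \emph{replace $g$ by $(g-\eps)/2$ in Step~5 and halve the variances}.

Setting $\sigma=0$ and $\eps=0$ in~\eqref{eq:gauss} gives $\alpha=0$, in agreement with the fact that the exact gradient determines $x$. So the unperturbed case of C-1 survives this correction only trivially: $\theta$ is resampled and $x$ stays fixed.

\section{The bias in a large scale problem}\label{sec:large}

\subsection{Problem statement}

To measure the error of the original sampler, let $m$ and $Q$ be constant and follow $a_t=\E\,(x^{(t)}-m)\T Q(x^{(t)}-m)$. The value of this quantity under the target is $N$.

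\subsection{Results}

\begin{prop}\label{prop:size}
Let $\eps\sim\Nc(0,\sigma^2Q)$ with $\sigma\ge0$. From any starting point, Algorithm~\ref{alg:gsgs} satisfies
\[
\limsup_{t\to\infty}\frac{a_t}{N}\le(1+\sigma^2)\,\kappa\,\sqrt{k/N}.
\]
\end{prop}

\begin{proof}
Put $\beta=\sqrt{k/N}$ and take $b=\beta/\Lambda$ in~\eqref{eq:R}. The matrix $I-bQ$ has norm $1-\beta/\kappa\in[0,1)$. The vector $w$ is centered and independent of $z$, and $b^2\E\|w\|^2=b^2\sigma^2\,\mathrm{tr}\,Q^2\le\sigma^2k$. Hence $a_t\le(1-\beta/\kappa)\,a_{t-1}+(1+\sigma^2)k$, and iteration gives the bound.
\end{proof}

For $N=65536$, $k=10$ and $\sigma=1$, values used in~\cite{FOG}, the bound is less than $0.025\,\kappa$. On a well-conditioned target of that size, the chain loses almost all of the variance.

The bound says nothing for large $\kappa$, so we do not apply it to the super-resolution experiment of~\cite{FOG}. The results reported there are nevertheless consistent with a bias. In Table~I of~\cite{FOG}, the estimate of the hyperparameter $\gamma_x$ is $1.07\times10^{-3}$ with RJ-PO, $1.06\times10^{-3}$ with $k=150$ and $1.95\times10^{-3}$ with $k=10$. All three reported standard deviations are below $4\times10^{-5}$. Finite runs cannot, however, separate bias from slow mixing.

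\section{Conclusion}\label{sec:conclusion}

With fewer than $N$ directions and a zero or Gaussian perturbation, the GSGS does not preserve its target, and Proposition~2 of~\cite{FOG} is false. Conditioning on the perturbed gradient repairs the algorithm, and convergence then has an elementary proof. We obtain no rate of convergence and have run no simulations. Whether the corrected sampler retains the gains in computing time reported in~\cite{FOG} is left open.

\appendices

\section{Proof of Proposition~\ref{prop:never}}\label{app:never}

Start from $p$. After Step~1 the pair $(x,\theta)$ still has law $p$. Given $\theta$, the vector $z$ is therefore $\Nc(0,I)$ and independent of $w$. The remaining steps do not change $\theta$, so $p$ is invariant if and only if $z'\sim\Nc(0,I)$ given $\theta$, almost surely. For $k=N$ this holds by~\eqref{eq:proj}.

Let $k<N$ and suppose $p$ is invariant. Condition on a value of $\theta$ for which $z'\sim\Nc(0,I)$ and $\E\|w\|^k<\infty$. Let $0<\delta<1$ and $s=(1-\delta^2)/2$. A variable $Y\sim\chi^2_n$ satisfies $\E e^{sY}=\delta^{-n}$, so Lemma~\ref{lem:step} gives
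\begin{equation}\label{eq:mgf}
\E e^{sR^2}=\delta^{-(N-k)} .
\end{equation}
We show that the tail of $R$ is too light for this to hold. Put $\rho=2\|w\|/\lambda$ and $\gamma=1-1/(2\kappa)$.

On the event $\|z\|\ge\rho$, inequality~\eqref{eq:R} with $b=1/\Lambda$ gives
\[
R\le(1-1/\kappa)\|z\|+\|w\|/\Lambda\le\gamma\|z\| .
\]
This event contributes at most $\E e^{\gamma^2\|z\|^2/2}=(1-\gamma^2)^{-N/2}$ to the left side of~\eqref{eq:mgf}.

On the event $\|z\|<\rho$, use $R\le\|z\|$. Given $w$, the contribution is at most
\[
(2\pi)^{-N/2}\int_{\|z\|<\rho}e^{-\delta^2\|z\|^2/2}\,\dd z\le\min(\rho^N,\delta^{-N}),
\]
where the first bound holds because the ball has volume at most $(2\rho)^N$.

Multiplying~\eqref{eq:mgf} by $\delta^{N-k}$, we obtain
\[
1\le(1-\gamma^2)^{-N/2}\,\delta^{N-k}+\E\min(\delta^{N-k}\rho^N,\ \delta^{-k}).
\]
The minimum is at most $\rho^k$, as one sees by separating the cases $\delta\rho\le1$ and $\delta\rho>1$. It also tends to $0$ as $\delta\to0$. Since $\E\rho^k<\infty$, the right side tends to $0$ by dominated convergence, a contradiction.

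Finally, let $K$ be the transition kernel. If the laws $\nu_t$ of the chain converge to $p$ in total variation, then $\nu_{t+1}=\nu_tK$ converges to both $p$ and $pK$. This forces $pK=p$, which has just been excluded. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Two measures are called equivalent if they have the same null sets.

\medskip
\noindent\textit{(a) Invariance.}
Start from $p$. Before Step~5$'$, the triple $(x,\theta,d_1)$ has density
\[
f_{\theta,d_1}(x)=p(x|\theta)\,q_\theta\big(d_1-\nabla J_\theta(x)\big)
\]
with respect to $\dd x\,\mu(\dd\theta)\,\dd d_1$. Expression~\eqref{eq:step} equals $f_{\theta,d_1}(x-D\alpha)$. Condition on $(\theta,d_1)$. By H-1 the matrix $D$ is now fixed, and we complete its columns into a basis of $\R^N$. In this basis, Steps~5$'$ and~6 redraw the first $k$ coordinates of $x$ from their conditional law given the others. So $(x',\theta,d_1)$ has the same law as $(x,\theta,d_1)$, and $(x',\theta)\sim p$.

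\medskip
\noindent\textit{(b) Irreducibility.}
In either sampler, each of $\theta^{(t)}$, $d_1^{(t)}$ and $\alpha^{(t)}$ has a positive density given the preceding draws. The reference measure is $\mu$ for the first and Lebesgue measure for the other two. Their joint law over $t\le T$ is therefore equivalent to the law under which they are all independent, with $\theta^{(t)}\sim\mu$ and with $d_1^{(t)}$ and $\alpha^{(t)}$ standard Gaussian. Equivalent laws have equivalent images, so it suffices to study
\[
x^{(T)}=x^{(0)}-\sum_{t\le T}D_t\,\alpha^{(t)},\qquad D_t=D(\theta^{(t)},d_1^{(t)}),
\]
under this product law. Given all the $\theta^{(t)}$ and $d_1^{(t)}$, the vector $x^{(T)}$ is Gaussian with covariance $\sum_tD_tD_t\T$. This matrix is almost surely invertible, because the $T\ge N$ independent Gaussian vectors $d_1^{(t)}$ span $\R^N$. Thus $x^{(T)}$ has a positive density given $\theta^{(T)}\sim\mu$. The law of the pair is equivalent to $\dd x\,\mu(\dd\theta)$, and hence to $p$.

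\medskip
\noindent\textit{(c) Convergence.}
Let $K$ be the kernel of the corrected sampler, and write $u,v$ for points of $\R^N\times\Theta$. By (b), the measure $p(\dd u)K^N(u,\dd v)$ has a density $r(u,v)>0$ with respect to $p\otimes p$. By (a), both its marginals are $p$, so $r$ integrates to $1$ in each variable, almost everywhere. The operator
\[
Lh(v)=\int h(u)\,r(u,v)\,p(\dd u)
\]
advances densities with respect to $p$ by $N$ steps. It preserves constants and integrals, and increases neither the $L^1(p)$ norm nor the $L^\infty(p)$ norm.

Let $|h|\le M$ with $\int h\,\dd p=0$, and let $0<\delta<1$. Replacing $r$ by $r-\delta$ does not change $Lh$. Since $|r-\delta|=r-\delta+2\delta(1-r/\delta)_+$, we get
\[
\|Lh\|_1\le(1-\delta)\|h\|_1+2M\delta\,\eta(\delta),\qquad
\eta(\delta)=\iint(1-r/\delta)_+\,\dd p\,\dd p .
\]
The same inequality applies to every $L^nh$, so $\limsup_n\|L^nh\|_1\le2M\eta(\delta)$. As $r>0$, dominated convergence gives $\eta(\delta)\to0$ when $\delta\to0$. Hence $\|L^nh\|_1\to0$. Because $L$ is an $L^1$ contraction, this extends by approximation to every integrable $h$ of mean zero.

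By (b), from any starting point the law at time $N$ has a density $1+h$ with $\int h\,\dd p=0$. The total variation distance to $p$ at time $(n+1)N$ is then $\frac12\|L^nh\|_1$, which tends to $0$. By (a) this distance is non-increasing in time, so it tends to $0$ along all times. \qed

\end{document}
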